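# Submodular Minimization and Lattice Polyhedra: Quasi-Polynomial on Antimatroids, Exponential with Steps of Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a submodular function, given by its values, on a union-closed family of subsets of an $n$-element set. If every covering step of the family adds one element, i.e., if the family is an antimatroid, we find an exact minimizer in time $n^{O(\log^2 n)}$ times a polynomial in the length of the values. The algorithm extends to meet-semidistributive lattices with $n$ meet-irreducibles, provided these are given and covers can be listed. If steps may add two elements, we show that $2^{\Omega(n)}$ evaluations are necessary on an explicit family, and that the problem for functions given by circuits has no polynomial algorithm unless NP = RP. We also obtain lattices with at most $n$ join-irreducibles and at most $n$ meet-irreducibles that require $2^{\Omega(n^{1/5})}$ evaluations. Corresponding upper and lower bounds follow for linear programs over lattice polyhedra whose right-hand side need not be monotone.

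## 1 Introduction

The lattice polyhedra of Hoffman and Schwartz [14] are described by totally dual integral systems. Their rows are indexed by a lattice, represented by sets, and their right-hand side is sub- or supermodular. Efficient algorithms that use only values of the right-hand side are known in two main situations.

In the first, the set representation is modular. This is the model of Dietrich and Hoffman [1], whose underlying orders were shown by Faigle and Peis [4] to be distributive lattices. Fujishige and Peis [11] reduce lattice polyhedra with a modular representation to submodular flows. In the second, the right-hand side is monotone, and two-phase greedy algorithms apply (Frank [6], Faigle and Peis [5]). The difficulty of the general case is pointed out in [4]. McCormick and Peis [18] give a primal-dual algorithm in an oracle model. We ask what is possible when the lattice is known and the right-hand side can only be evaluated.

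The separation problem for a lattice polyhedron is the minimization of a submodular function on its lattice. For distributive lattices, this takes time polynomial in the number of irreducibles [12]. Work beyond distributivity has concentrated on products of small lattices. Krokhin and Larose [16] treat a class that includes the pentagon, Kuivinen [17] and Fujishige *et al.* [10] treat diamonds, and Mizutani [19] has recently settled products of modular lattices. These results do not cover a single lattice of exponential size, such as an antimatroid or its dual, a convex geometry. The greedy algorithms for convex geometries in [15, 9] rest on a different notion of submodularity, adapted to extreme sets.

In this article we find a sharp boundary. On every antimatroid, and on every meet-semidistributive lattice with few meet-irreducibles and accessible covers, submodular functions can be minimized in quasi-polynomial time (Theorem 4.1). An antimatroid is a union-closed family that grows one element at a time. As soon as two elements may be added at a time, exponentially many evaluations are needed (Theorem 5.1).

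Hardness is trivial for a lattice of height two with exponentially many atoms. But it persists when there are few irreducibles of both kinds, so that the whole lattice is described by a small incidence matrix (Theorem 5.3). Consequently, no greedy or other algorithm optimizes over all lattice polyhedra with polynomially many evaluations (Theorem 6.2). We do not obtain polynomial time for antimatroids, and we do not address the question in [19] about products of arbitrary lattices.

Like Edmonds' greedy algorithm [3], and like the algorithms in [4, 17, 19], ours derives lower bounds on a function from its values along a chain. In an antimatroid, however, the elements cannot be taken in the order of their weights. We compensate by multiplying the inequalities with polynomials of logarithmic degree, which we evaluate in the relaxation of Sherali and Adams [20]. The lower bounds use hidden-set functions of the type employed by Svitkina and Fleischer [21]. The passage from oracles to circuits follows Dobzinski and Vondrák [2].

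## 2 Lattices and Labels

Let $L$ be a finite lattice with least element $0$ and greatest element $1$. A function $f$ on $L$ is *submodular* if

$$f(a\wedge b)+f(a\vee b)\le f(a)+f(b)\quad\text{for all }a,b\in L.$$

We write $s\prec c$ if $c$ covers $s$. The *atoms* of an interval $[s,t]$ are the covers of $s$ in it. Let $M$ be the set of *meet-irreducibles*, i.e., of elements with exactly one upper cover, and assume $n=|M|\ge2$. Every element is the meet of the members of $M$ above it. For $s\le t$, put

$$M(s,t)=\{m\in M\mid s\le m,\ t\not\le m\}.$$

If $s\le u\le t$, then $M(s,t)$ is the disjoint union of $M(s,u)$ and $M(u,t)$.

$L$ is *meet-semidistributive* if $a\wedge b=a\wedge c$ implies $a\wedge(b\vee c)=a\wedge b$. We assume this property until the end of Section 4. The following labelling is standard (*cf.* [8]).

**Lemma 2.1** *For every cover $s\prec c$, the set $M(s,c)$ has a greatest element $m$, called the* label *of the cover.*

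*(i) $a\vee s\ge c$ holds if and only if $a\not\le m$. Distinct covers of $s$ have distinct labels.*

*(ii) The labels of a chain $s=s_0\prec\dots\prec s_q=t$ are distinct, and every member of $M(s,t)$ is less than or equal to one of them.*

*(iii) The label of every atom of $[s,t]$ occurs on this chain.*

*Proof.* The set $\{u\mid u\wedge c=s\}$ is closed under joins and so has a greatest element $m$. Every $u>m$ satisfies $u\ge m\vee c>m$, whence $m\in M$. An element $u\ge s$ belongs to the set exactly when $u\not\ge c$. This proves the first assertion and the equivalence in (i). Any other cover of $s$ lies below $m$ and therefore has a different label. Statement (ii) holds because the sets $M(s_{j-1},s_j)$ partition $M(s,t)$.

For (iii), let $c$ be an atom with label $m$. Let $j$ be minimal with $c\le s_j$, and let $m_j$ be the label of $s_{j-1}\prec s_j$. From $s_{j-1}\wedge c=s$ we get $m\in M(s_{j-1},s_j)$, so $m\le m_j$. Conversely, $m_j\wedge c=m_j\wedge s_j\wedge c=s_{j-1}\wedge c=s$ gives $m_j\le m$. $\diamond$

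In particular, chains have at most $n$ covers, and each element has at most $n$ upper covers. We call $L$ *accessible* if its elements have names of length polynomial in $n$, the elements $0$, $1$ and those of $M$ are given, and we can compare elements and list upper covers in time polynomial in $n$. Labels are then computable as well.

A union-closed family of subsets of a finite set $U$, containing $\emptyset$, is a lattice. The join is the union, and $Y\wedge Y'$ is the largest member inside $Y\cap Y'$. Every meet-irreducible is the largest member avoiding some $u\in U$, so there are at most $|U|$ of them. The family is an *antimatroid* if every cover adds a single element.

Antimatroids are meet-semidistributive. Indeed, suppose $a\wedge b=a\wedge c=d$ and $a\wedge(b\cup c)\neq d$. Then some member $d\cup\{u\}\ne d$ lies in $a$ and in one of $b,c$, which is impossible. A membership test makes an antimatroid accessible (with polynomials in $|U|$), since the largest member avoiding $u$ can be grown greedily.

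### 2.1 Subproblems

Fix a submodular function $f$. For $a\in L$ and $s\le t$, define

$$\Delta_a(s,t)=f(a\vee s)-f(s)-f(a\vee t)+f(t).$$

This quantity is additive along chains, and $\Delta_a(0,1)=f(a)-f(0)$. Submodularity, applied to $a\vee s$ and $t$, gives

$$\Delta_a(s,t)\ge f((a\vee s)\wedge t)-f(s).\tag{1}$$

For $m\in M$, put $X_m(a)=1$ if $a\not\le m$ and $X_m(a)=0$ otherwise. Put $Z_m=1-X_m$.

**Lemma 2.2** *(i) If $X_m(a)=1$ for all $m\in M(s,t)$, then $\Delta_a(s,t)=f(t)-f(s)$. For a cover $s\prec t$, it suffices that $X_m(a)=1$ for its label.*

*(ii) If $X_m(a)=0$ for the labels $m$ of all atoms of $[s,t]$, then $\Delta_a(s,t)\ge0$.*

*Proof.* In (i) we have $a\vee s\ge t$, hence $a\vee s=a\vee t$. In (ii), the element $(a\vee s)\wedge t$ lies above no atom and so equals $s$. Now use (1). $\diamond$

For $F\subseteq M$, let

$$\mathcal A(s,t,F)=\{a\in L\mid X_m(a)=1\text{ for all }m\in M(s,t)\setminus F\}.$$

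The problem $\mathrm{Solve}(s,t,F)$ asks for an element $b\in[s,t]$ such that

$$\Delta_a(s,t)\ge f(b)-f(s)\quad\text{for all }a\in\mathcal A(s,t,F).$$

Its *size* is $|F\cap M(s,t)|$. A problem of size $0$ is solved by $b=t$, and a solution of $\mathrm{Solve}(0,1,M)$ minimizes $f$. Note that $\mathcal A(s,t,F)$ can only grow when the interval shrinks.

## 3 The Monge Algorithm

We now fix a problem $\mathrm{Solve}(\bot,\top,F)$ of size $k\ge1$ and write $\mathcal A=\mathcal A(\bot,\top,F)$. We assume that all problems of size at most $k/2$ can be solved by recursive calls.

A subinterval $[s,t]$ of $[\bot,\top]$ is *light* if $|F\cap M(s,t)|\le k/2$, and *heavy* otherwise. A label is *available* at $s$ if it belongs to an atom of $[s,\top]$.

**Lemma 3.1** *Let $[s,t]$ be light and have a single atom $c$, with label $h$. Let $G$ be the set of labels of a maximal chain of $[c,t]$. With $O(n^2)$ recursive calls we can find numbers $g_h$ and $g_m\ge0$ $(m\in G)$, with total sum $f(t)-f(s)$, such that*

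$$\Delta_a(s,t)\ge g_hX_h(a)+\sum_{m\in G}g_mX_m(a)\quad\text{for all }a\in\mathcal A.$$

*Proof.* We work downwards, starting with $w=t$ and $g=0$. Compute $b=\mathrm{Solve}(c,w,F)$.

If $f(b)\ge f(w)$, then $\Delta_a(c,w)\ge f(w)-f(c)$. Lemma 2.2 yields $\Delta_a(s,w)\ge(f(w)-f(s))X_h(a)$. We put $g_h=f(w)-f(s)$ and stop.

Otherwise $f(b)<f(w)$. Choose a cover $b\prec b'\le w$ and compute

$$b_1=\mathrm{Solve}(b,w,F),\qquad b_2=\mathrm{Solve}(b',w,F).$$

If $f(b_1)<f(b)$, replace $b$ by $b_1$. If not, but $f(b_2)<f(w)$, replace $b$ by $b_2$. Each replacement raises $b$ and preserves $f(b)<f(w)$. So after at most $n$ repetitions neither rule applies, and then

$$\Delta_a(b,w)\ge0\quad\text{and}\quad\Delta_a(b',w)\ge f(w)-f(b')\qquad(a\in\mathcal A).$$

The label $m'$ of $b\prec b'$ lies in $M(c,t)$. By Lemma 2.1(ii), $m'\le m$ for some $m\in G$, and hence $X_{m'}\ge X_m$ on $L$. With Lemma 2.2(i) we obtain

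$$\Delta_a(b,w)\ge(f(w)-f(b))X_{m'}(a)\ge(f(w)-f(b))X_m(a).$$

Add $f(w)-f(b)$ to $g_m$, replace $w$ by $b$, and start again. There are at most $n$ such rounds. Additivity of $\Delta_a$ completes the proof. $\diamond$

### 3.1 Weights

Put $\tau=\lceil2\ln n\rceil$ and $D=\tau+3$. We regard the $X_m$ as independent $0/1$ variables, so polynomials are multilinear. A polynomial $P$ is evaluated at $a\in L$ by substituting the values $X_m(a)$.

A *pseudo-expectation* is a linear functional $\mathbb E$ on the polynomials of degree at most $D$ that satisfies $\mathbb E[1]=1$ and is nonnegative on every product of at most $D$ factors $X_m$ or $Z_m$. We fix such a functional for the rest of this section.

A *word* is a sequence $\omega=(h_1,\theta_1)\dots(h_l,\theta_l)$ with $h_i\in M$ and $0<\theta_i\le2$. Its *length* is $T=\sum\theta_i$. Lay segments of lengths $\theta_1,\dots,\theta_l$ end to end on $[0,T]$, and let $\kappa_{ji}$ be the length of the part of the $i$th segment inside the *cell* $[j-1,j]$. The *weight* of $\omega$ is

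$$W=\prod_{j=1}^{\lceil T\rceil}\Big(1-\sum_i\kappa_{ji}Z_{h_i}\Big).$$

Each factor is a convex combination of $1$ and variables $X_m$. The empty word has weight $1$. For $h\in M$ and $0\le\theta\le2$, let $W_\theta$ be the weight of the extended word $\omega(h,\theta)$, with $W_0=W$.

**Lemma 3.2** *Assume $T\le\tau$.*

*(i) $W_\theta X_h=WX_h$ and $W_2=WX_h$.*

*(ii) $W_\theta(a)$ and $\mathbb E[W_\theta X_m]$ are continuous, piecewise linear and nonincreasing in $\theta$.*

*(iii) If $\lambda=\mathbb E[WX_h]$, then $\mathbb E[W_\theta]-\lambda\le(\mathbb E[W]-\lambda)\exp(-\theta)$.*

*Proof.* The new segment has no effect when $Z_h=0$. A segment of length $2$ contains a whole cell, whose factor is $X_h$. This gives (i).

Between cell boundaries, the derivative of $W_\theta$ is $-VZ_h$, where $V$ is the product of the factors of the completed cells. Both $V$ and $V-W_\theta$ are nonnegative combinations of products of at most $\tau+2$ factors $X_m$ or $Z_m$. So (ii) follows. By (i), the function $y(\theta)=\mathbb E[W_\theta]-\lambda$ equals $\mathbb E[W_\theta Z_h]$. Hence

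$$y'=-\mathbb E[VZ_h]\le-\mathbb E[W_\theta Z_h]=-y,$$

which gives (iii). $\diamond$

### 3.2 Blocks

The procedure $\mathrm{Block}(s,h,\omega)$ is called with a label $h$ available at $s$, belonging to the cover $s\prec c$, and a word $\omega$ of length $T\le\tau+2$ and weight $W$. Write $v(m)=\mathbb E[WX_m]$, and call $\lambda=v(h)$ the *level*. The input must satisfy

$$v(m)\le\lambda\ \text{ for all }m\text{ available at }s,\qquad\mathbb E[W]-\lambda\le\exp(-T).\tag{2}$$

The procedure either *aborts* or returns a chain $s\prec c\prec\dots\prec t\le\top$ and a polynomial $\ell$ of degree at most $D$ with the following properties.

(B1) Every label on the chain after $h$ has $v(m)>\lambda$. Every label available at $t$ has $v(m)\le\lambda$.

(B2) $\ell(a)\le W(a)\Delta_a(s,t)$ for all $a\in\mathcal A$.

(B3) $\mathbb E[\ell]\ge\lambda(f(t)-f(s))$.

By Lemma 2.1(iii), conditions (2) and (B1) imply that $c$ is the only atom of $[s,t]$.

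**Long words ($T>\tau$).** Starting from $c$, follow available covers with $v(m)>\lambda$ as long as possible. This gives a chain with (B1). If $[s,t]$ is heavy, abort the whole computation and report this chain and $W$. If it is light, take $g$ from Lemma 3.1 and return $\ell=W\sum_mg_mX_m$, where the sum includes $m=h$.

**Short words ($T\le\tau$).** Put $s_0=s$, $s_1=c$ and $\theta_0=2$. For $j=1,2,\dots$ do the following.

(M1) Let $\theta_j$ be the least $\theta\in[0,\theta_{j-1}]$ such that $\mathbb E[W_\theta X_m]\le\lambda$ for all $m$ available at $s_j$.

(M2) If $\theta_j=0$, return $t=s_j$, the chain constructed so far, and $\ell=(f(c)-f(s))WX_h+\sum_{i<j}\ell_i$.

(M3) Otherwise choose $h_j$ available at $s_j$ such that $\mathbb E[W_\theta X_{h_j}]$ equals $\lambda$ at $\theta=\theta_j$ and exceeds $\lambda$ for $\theta<\theta_j$. Call $\mathrm{Block}(s_j,h_j,\omega(h,\theta_j))$. Let $s_{j+1}$ be the end of its chain and $\ell_j$ its polynomial.

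**Lemma 3.3** *The procedure is well defined. Unless it aborts, its output satisfies (B1)–(B3).*

*Proof.* Every call contributes its own first cover to one growing chain. So there are at most $n$ calls, and we may use induction on their nesting. For long words, (B2) and (B3) follow from Lemma 3.1, since $W\ge0$ and $v(m)>\lambda$ for $m\in G$.

Let the word be short. The value $\theta_{j-1}$ is admissible in (M1). For $j=1$ this holds because $\mathbb E[W_2X_m]=\mathbb E[WX_hX_m]\le\lambda$. For $j>1$ it follows from (B1) for the preceding call. The label $h_j$ exists by minimality of $\theta_j$ and Lemma 3.2(ii). The new call has level $\lambda$ and satisfies (2) by Lemma 3.2(iii).

We have $v(h_j)>\lambda$. The other labels of the $j$th call satisfy $v(m)\ge\mathbb E[W_{\theta_j}X_m]>\lambda$. Together with the stopping rule, this proves (B1). Property (B3) follows by summation.

For (B2), let $t=s_q$ and $a\in\mathcal A$. If $X_h(a)=1$, then $W_\theta(a)=W(a)$ for all $\theta$, and we add the inequalities of the inner calls to Lemma 2.2(i). If $X_h(a)=0$, put $\gamma_j=W(a)-W_{\theta_j}(a)$. Then

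$$W(a)=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_q=0,$$

and therefore

$$W(a)\Delta_a(s,t)-\ell(a)\ \ge\ \sum_{j=0}^{q-1}\gamma_j\Delta_a(s_j,s_{j+1})\ =\ \sum_{j=0}^{q-1}(\gamma_j-\gamma_{j+1})\Delta_a(s,s_{j+1}).$$

Each interval $[s,s_{j+1}]$ has the single atom $c$. So the last sum is nonnegative by Lemma 2.2(ii). $\diamond$

The *Monge algorithm* starts at $b_0=\bot$. While $b_{j-1}\ne\top$, it chooses an available label $h$ that maximizes $\lambda_j=\mathbb E[X_h]$ and calls $\mathrm{Block}$ at $b_{j-1}$ with $h$ and the empty word. It lets $b_j$ be the end of the returned chain.

Suppose that no call aborts. Then (B1) gives $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. The sum $\ell$ of the returned polynomials satisfies $\ell(a)\le\Delta_a(\bot,\top)$ on $\mathcal A$, and summation by parts yields

$$\mathbb E[\ell]\ \ge\ \sum_j\lambda_j(f(b_j)-f(b_{j-1}))\ \ge\ \min_jf(b_j)-f(\bot).\tag{3}$$

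## 4 Submodular Functions

We keep the problem $\mathrm{Solve}(\bot,\top,F)$ and maintain the best element $b^*\in[\bot,\top]$ found so far. Call $a\in\mathcal A$ *unsettled* if

$$\Delta_a(\bot,\top)<f(b^*)-f(\bot).$$

The problem is solved when no unsettled element remains.

**Lemma 4.1** *Let $\mathbb E$ be any linear functional on the polynomials of degree at most $D$ with $\mathbb E[1]=1$. With $O(n^3)$ recursive calls, we can update $b^*$ and find a polynomial $P$ of degree at most $D$ such that $P(a)<\mathbb E[P]$ for every unsettled $a$.*

*Proof.* If $\mathbb E[Q]<0$ for a product $Q$ of at most $D$ factors $X_m$ or $Z_m$, take $P=-Q$. Otherwise run the Monge algorithm. If it does not abort, update $b^*$ with the elements $b_j$ and take $P=\ell$. The claim then follows from (3).

Suppose it aborts with a heavy interval $[s,t]$ and a weight $W$. Let $G$ be the set of all labels of the reported chain. The abort occurs inside an outermost call, which started at some $b\le s$ with some level $\lambda$. All calls nested in it have the same level.

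*Case 1: $\lambda<1/n$.* The interval $[\bot,b]$ is light, because $M(\bot,b)$ is disjoint from $M(s,t)$. Update $b^*$ with $\mathrm{Solve}(\bot,b,F)$. Let $H$ be the set of labels available at $b$. If $a\in\mathcal A$ has $X_m(a)=0$ for all $m\in H$, then $\Delta_a(b,\top)\ge0$ by Lemma 2.2(ii), so $a$ is settled. Hence $P=-\sum_{m\in H}X_m$ satisfies

$$P(a)\le-1<-n\lambda\le\mathbb E[P]$$

for every unsettled $a$.

*Case 2: $\lambda\ge1/n$.* Put $F'=F\setminus M(s,t)$. The problem $\mathrm{Solve}(\bot,\top,F')$ has size less than $k/2$. Update $b^*$ with its solution. If $a\in\mathcal A$ has $X_m(a)=1$ for all $m\in G$, then Lemma 2.1(ii) gives $a\in\mathcal A(\bot,\top,F')$, so $a$ is settled. Hence

$$P=W\Big(1-\sum_{m\in G}Z_m\Big)$$

is nonpositive at every unsettled element. On the other hand, the word is long, so (2) gives

$$\mathbb E[WZ_m]\le\mathbb E[W]-\lambda<n^{-2}\qquad(m\in G).$$

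Since $\mathbb E[W]\ge\lambda$, we conclude that $\mathbb E[P]>\lambda-1/n\ge0$. $\diamond$

We use the ellipsoid method in the following form (*cf.* [19, Lemma 3.6]).

**Lemma 4.2** *Suppose that each query $y\in\mathbb Q^d$ is answered by some vector $c\in\mathbb Q^d$. One can choose polynomially many (in $d$) queries, each of length polynomial in $d$, such that every $z\in\{0,1\}^d$ satisfies $c^Tz\ge c^Ty$ for at least one query. The time is polynomial in $d$ and the lengths of the answers.*

*Proof.* By Frank and Tardos [7], we can replace $c$ in polynomial time by a vector whose length is polynomial in $d$ and the length of $y$, without changing the sign of $c^T(z-y)$ for any $z\in\{0,1\}^d$. If this vector is zero, we stop.

Nonemptiness of a polyhedron of bounded facet complexity, given by a strong separation oracle, can be decided in oracle-polynomial time [12, Theorem 6.4.1]. Run this algorithm with the modified answers and a complexity bound valid for $\emptyset$ and all singletons in $\{0,1\}^d$. The answers are correct for $\emptyset$, so it reports emptiness. If some $z$ satisfied $c^Tz<c^Ty$ throughout, the answers would also be correct for $\{z\}$, a contradiction. $\diamond$

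**Theorem 4.1** *Let $L$ be an accessible meet-semidistributive lattice with $n$ meet-irreducibles. Let $f:L\to\mathbb Q$ be submodular, given by an evaluation oracle, with values of encoding length at most $\beta$. Then a minimizer of $f$ can be found deterministically in time $n^{O(\log^2n)}\beta^{O(1)}$.*

*Proof.* Identify a functional $\mathbb E$ with the vector $y$ of its values on the $d=n^{O(\log n)}$ nonconstant monomials of degree at most $D$. To solve a problem of size $k\ge1$, start with $b^*=\bot$ and apply Lemma 4.2. Answer each query with the nonconstant coefficients of the polynomial $P$ from Lemma 4.1.

An element that is unsettled at the end was unsettled throughout. Its vector of monomial values would contradict Lemma 4.2. So the final $b^*$ is a solution.

It remains to bound the numbers. The queries have length $n^{O(\log n)}$, independently of $f$. Consider a word arising in the algorithm, and let $V_j$ be the product of the factors of its first $j$ cells. Let $N_j$ be a common denominator of $\lambda$ and of the numbers $\mathbb E[V_jQ]$, where $Q$ ranges over the monomials of degree at most $D-j$. These numbers lie in $[0,1]$.

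The lengths $\kappa_{j+1,i}$ in the next cell solve a triangular system of at most $n$ linear equations. A segment that ends in this cell contributes its equation from (M3), in which its own length has a nonzero coefficient by the choice made there. A segment that continues beyond the cell contributes $\sum_i\kappa_{j+1,i}=1$. By Cramer's rule, we may take $N_{j+1}\le n!\,N_j^{n+1}$. There are $O(\log n)$ cells, so all weights have encoding length $n^{O(\log n)}$.

Thus one problem takes time $n^{O(\log n)}\beta^{O(1)}$, apart from $n^{O(\log n)}$ recursive calls of at most half its size. No numbers are passed to these calls. The recursion has depth $O(\log n)$, and the bound follows. $\diamond$

Submodularity is preserved when the order is reversed. So the theorem also holds for join-semidistributive lattices, with join-irreducibles and lower covers. Convex geometries are the families of complements of the members of antimatroids, and we obtain:

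**Corollary 4.1** *On an antimatroid or a convex geometry with $n$ ground elements, given by a membership test, a submodular function with rational values of length at most $\beta$ can be minimized in time $n^{O(\log^2n)}\beta^{O(1)}$.* $\diamond$

## 5 Lower Bounds

Our lower bounds concern the decision whether $\min f<0$. They hold for randomized algorithms that know the lattice and err with probability at most $1/3$.

In each case we construct a function $f_0\ge0$ and random functions $f_A$ with negative minimum, such that $f_A(Y)\ne f_0(Y)$ has probability at most $\varepsilon$ for every fixed $Y$. An algorithm with $N$ evaluations then behaves identically on $f_0$ and $f_A$ with probability at least $1-N\varepsilon$. Hence $N\ge1/(3\varepsilon)$.

**Lemma 5.1** *Let $u$ and $v$ be monotone increasing functions on a lattice, with $v$ submodular, and let $R$ be a constant. Assume that*

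*(i) $u(Y\wedge Y')+u(Y\vee Y')\le u(Y)+u(Y')$ whenever $u(Y),u(Y')<R$;*

*(ii) $v(Y\vee Y')-v(Y')\le u(Y)-u(Y\wedge Y')$ whenever $u(Y)<R$.*

*Then $g=\min\{u,v,R\}$ is submodular.*

*Proof.* If $g(Y)=R$ or $g(Y')=R$, the submodular inequality follows from monotonicity and $g\le R$. Otherwise each of the two minima is attained by $u$ or by $v$. If both are attained by $u$, use (i). If both are attained by $v$, use the submodularity of $v$. In the mixed case, use (ii). $\diamond$

### 5.1 Steps of Size Two

Let $U$ be the disjoint union of $40k$ triples, so that $n=|U|=120k$, and put $R=20k$. For $Y\subseteq U$, write $\overline Y=U\setminus Y$ and

$$\rho(Y)=\sum_{S\text{ a triple}}\max\{|Y\cap S|-1,\,0\}.$$

A *single* of $Y$ is an element of $Y$ whose triple contains no other element of $Y$. Define

$$L_k=\{Y\subseteq U\mid Y\text{ has no single, or }\rho(Y)\ge R\}.$$

This family is union-closed. The meet $Y\wedge Y'$ is $Y\cap Y'$ if $\rho(Y\cap Y')\ge R$. Otherwise it is obtained from $Y\cap Y'$ by deleting the singles. In both cases, $\rho(Y\wedge Y')=\rho(Y\cap Y')$.

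**Theorem 5.1** *Every cover in $L_k$ adds at most two elements. Deciding whether a submodular function $f:L_k\to\mathbb Z$ with $|f|\le n$ has a negative value requires $2^{\Omega(n)}$ evaluations.*

*Proof.* Let $Y\subsetneq Y'$ be members. If $\rho(Y)\ge R$, any element of $Y'\setminus Y$ can be added to $Y$. Otherwise $Y$ has no single. Some triple $S$ then satisfies $|Y'\cap S|\ge2$ and $Y'\cap S\neq Y\cap S$. For if not, we would have $\rho(Y')=\rho(Y)<R$, so $Y'$ would have no single and would equal $Y$. We can therefore add one or two elements of $Y'\cap S$ to $Y$. This proves the first statement.

Let $A$ be a transversal of the triples. Define $f_A=g_A+h_A-R$, where

$$g_A(Y)=\min\{\rho(Y),\ 11k+|Y\cap A|,\ R\},\qquad h_A(Y)=\min\{|\overline Y|,\ 8k+|\overline Y\setminus A|,\ R\}.$$

Define $f_0=g_0+h_0-R$ in the same way without the middle terms, or equivalently with $11k$ and $8k$ replaced by $R$. The submodularity proof below applies to it as well.

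If $\rho(Y)<R$, then more than $40k-R=R$ triples have at least two elements in $\overline Y$. So $|\overline Y\setminus A|>R$, and we have, for every subset $Y$ of $U$,

$$\rho(Y)<R\quad\Longrightarrow\quad h_A(Y)=h_0(Y)=R.\tag{4}$$

In particular, $f_0\ge0$. On the other hand, $\overline A\in L_k$ and $f_A(\overline A)=11k+8k-R=-k$.

Lemma 5.1, applied to $\overline Y$ in the Boolean lattice, shows that $h_A$ is submodular on $2^U$. By (4), $h_A(Y\wedge Y')=h_A(Y\cap Y')$. So $h_A$ is submodular on $L_k$.

For $g_A$, apply Lemma 5.1 on $L_k$ with $u=\rho$ and $v(Y)=11k+|Y\cap A|$. The function $v$ is submodular since $Y\wedge Y'\subseteq Y\cap Y'$. Members with $\rho<R$ have no singles, and for two such sets (i) holds with equality in each triple. For (ii), suppose that the element of $A$ in a triple $S$ lies in $Y\setminus Y'$. Then $Y\cap S$ has at least two elements and $Y\cap Y'\cap S$ has fewer. So $S$ contributes at least $1$ to $\rho(Y)-\rho(Y\wedge Y')$, as required.

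Finally, put $\delta=|Y\cap A|-|Y|/3$. We claim that

$$f_A(Y)\neq f_0(Y)\quad\Longrightarrow\quad\delta<-k.\tag{5}$$

If $g_A(Y)\ne g_0(Y)$, then $|Y|/3\ge\rho(Y)/2$ gives

$$\delta<\min\{\rho(Y),R\}-\rho(Y)/2-11k\le R/2-11k=-k.$$

If $h_A(Y)\ne h_0(Y)$, then $|\overline Y\setminus A|=2|\overline Y|/3+\delta$ gives

$$\delta<\min\{|\overline Y|,R\}-2|\overline Y|/3-8k\le R/3-8k<-k.$$

For a uniformly random transversal, $|Y\cap A|$ is a sum of $40k$ independent $0/1$ variables with total mean $|Y|/3$. By Hoeffding's inequality, $\delta<-k$ has probability at most $\exp(-k/20)$. $\diamond$

**Theorem 5.2** *Unless NP = RP, no randomized polynomial algorithm decides whether $\min f<0$, where $f$ is given by a Boolean circuit that is promised to compute a submodular function on $L_k$.*

*Proof.* For every fixed $\eta>0$, there are ternary codes of polynomial length, encodable in polynomial time, for which all codewords agreeing with a given word in a fraction of at least $1/3+\eta$ of the positions can be listed in polynomial time [13]. Take $\eta=1/120$. Repeating each codeword $40$ times preserves these properties, so we may identify codewords with transversals.

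Let $\varphi$ be a formula with at most one satisfying assignment. Put $f=f_A$ if there is such an assignment and $A$ is its codeword, and put $f=f_0$ otherwise. We show how to evaluate $f(Y)$ in polynomial time from $\varphi$.

Order each triple with its elements in $\overline Y$ first. Let $I_1$ and $I_2$ be the sets of triples with exactly one and exactly two such elements. If $f_A(Y)\ne f_0(Y)$, then (5) gives $|\overline Y\cap A|-|\overline Y|/3>k$. The left side is the sum of three deviations from the mean. They count how often $A$ takes the first position on $I_1$, the first on $I_2$, and the second on $I_2$. One of them exceeds $k/3$.

Take that position on the corresponding set of triples, and the best of the three constant positions on all other triples. The resulting transversal agrees with $A$ in more than $40k/3+k/3$ triples. There are at most nine candidates for it. We list-decode them all and test the resulting assignments in $\varphi$. If one is satisfying, we know $A$ and return $f_A(Y)$. Otherwise we return $f_0(Y)$, which is then correct.

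So a polynomial algorithm would decide satisfiability for formulas with at most one solution. This implies NP = RP by Valiant and Vazirani [22]. $\diamond$

### 5.2 Few Irreducibles

The lattice $L_k$ has few meet-irreducibles but exponentially many join-irreducibles. We now bound both numbers, without restricting the size of the steps.

**Theorem 5.3** *For infinitely many $n$, there are subsets $B_1,\dots,B_n$ of an $n$-element set $U$ with the following property. On the lattice $L$ of all their unions, deciding whether a submodular function with integer values of order $O(n)$ has a negative value requires $2^{\Omega(n^{1/5})}$ evaluations. This lattice has at most $n$ join-irreducibles and at most $n$ meet-irreducibles.*

*Proof.* Every join-irreducible is one of the $B_i$, and the meet-irreducibles were counted in Section 2.

Let $k$ be large and even, and put $q=k^2$ and $n=k^5$. Place each element in each $B_i$ independently with probability $4/q$. With probability tending to $1$, the following statements hold.

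(R1) Every $Y\subseteq U$ with $|\overline Y|\le20q$ belongs to $L$.

(R2) No $B_i$ lies in the union of $2q$ others.

(R3) Any $q$ of the sets miss at least $20q$ elements, and any $q/2$ of them cover at least $3n/4$ elements.

(R4) $|B_i|\le8n/q$ for all $i$.

Indeed, $B_i$ contains a given element and avoids $20q$ other given elements with probability $\Omega(1/q)$. Likewise, an element lies in $B_i$ and in none of $2q$ other given sets with probability $\Omega(1/q)$. So each single requirement in (R1) and (R2) fails with probability $\exp(-\Omega(n/q))$. Chernoff bounds give the same estimate for (R3) and (R4), since $1-\exp(-2)>3/4$. There are $n^{O(q)}=\exp(O(k^2\log k))$ requirements, while $n/q=k^3$. We fix sets satisfying (R1)–(R4).

Let $A$ consist of $k$ independent uniform draws from $U$. By (R4), some $B_i$ receives six draws with probability at most $nk^6(8/q)^6=O(1/k)$. We condition on the event, of probability $1-O(1/k)$, that this does not happen and that the draws are distinct.

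Put $N(Y)=\{i\mid B_i\subseteq Y\}$, and define

$$g_A(Y)=\min\{5|N(Y)|,\ 5q-k/2+|Y\cap A|,\ 5q\},\qquad h(Y)=\min\{|\overline Y|,20q\}.$$

Let $f_A=4g_A+h-20q$. Let $f_0$ be defined in the same way without the middle term of $g_A$.

The function $h$ is submodular on $2^U$, and (R1) gives $h(Y\wedge Y')=h(Y\cap Y')$. So $h$ is submodular on $L$. For $g_A$ we use Lemma 5.1 with $u=5|N|$ and $R=5q$. We always have $N(Y\wedge Y')=N(Y)\cap N(Y')$. If $|N(Y)|,|N(Y')|<q$, then (R2) gives $N(Y\cup Y')=N(Y)\cup N(Y')$, which proves (i). Condition (ii) holds because $Y\setminus Y'$ is covered by the sets $B_i$ with $i\in N(Y)\setminus N(Y')$, each of which has at most five elements in $A$. The same argument applies to $f_0$.

By (R3), $|N(Y)|<q$ implies $h(Y)=20q$. So $f_0\ge0$. By (R1), $\overline A\in L$, and $f_A(\overline A)\le-2k+k<0$.

If $f_A(Y)\ne f_0(Y)$, then $|Y\cap A|<k/2$ and $|N(Y)|\ge q/2$. The second inequality gives $|Y|\ge3n/4$ by (R3). For a fixed set $Y$ of this size, the first inequality has probability $O(\exp(-k/8))$ by Hoeffding's inequality. $\diamond$

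## 6 Submodular Linear Programs

Let $\chi:L\to2^U$ be a set representation, and write $\mathbf x(a)=\sum_{u\in\chi(a)}x_u$. We call $\chi$ *submodular* or *supermodular* if, for each $u\in U$, the indicator function of $u\in\chi(a)$ has this property. As in [4], consider the linear programs

$$(\mathrm P^+)\qquad\max_{\mathbf x\ge\mathbf 0}\ \mathbf c^T\mathbf x\quad\text{such that}\quad\mathbf x(a)\le r(a)\quad\text{for all }a\in L,$$

$$(\mathrm Q^+)\qquad\min_{\mathbf x\ge\mathbf 0}\ \mathbf c^T\mathbf x\quad\text{such that}\quad\mathbf x(a)\ge p(a)\quad\text{for all }a\in L.$$

In $(\mathrm P^+)$, we take $r$ submodular and $\chi$ supermodular. In $(\mathrm Q^+)$, we take $p$ supermodular and $\chi$ submodular. No monotonicity is assumed.

**Theorem 6.1** *Let $L$ or its dual be an accessible meet-semidistributive lattice with $n$ meet-irreducibles. Let $\chi$ and the rational right-hand side be given by evaluation oracles. Then $(\mathrm P^+)$ and $(\mathrm Q^+)$ can be solved in time $n^{O(\log^2n)}$ times a polynomial in $|U|$ and the encoding lengths of $\mathbf c$ and of the values of the right-hand side.*

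*Proof.* For $\mathbf x\ge\mathbf 0$, the functions $r(a)-\mathbf x(a)$ and $\mathbf x(a)-p(a)$, respectively, are submodular. So Theorem 4.1 solves the separation problem. Optimization reduces to separation in oracle-polynomial time [12, Theorem 6.4.9]. $\diamond$

The conditions (C0)–(C2) of [4] require that $\chi$ be injective, that $a\le b\le c$ imply $\chi(a)\cap\chi(c)\subseteq\chi(b)$, and that $\chi(a)\subseteq\chi(b)$ imply $a\le b$. Our hard instances can be chosen to meet all three, and so they define lattice polyhedra.

**Theorem 6.2** *Suppose that the lattice and its representation are known and that the right-hand side is given by an evaluation oracle.*

*(i) Computing the optimal value of $(\mathrm Q^+)$ requires $2^{\Omega(|U|)}$ evaluations, even under (C0)–(C2) and with integers $|p|\le|U|$. If $p$ is given by a circuit, there is no polynomial algorithm unless NP = RP.*

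*(ii) The same evaluation bound holds for $(\mathrm P^+)$, even under (C0)–(C2) and with nonnegative integers $r\le|U|$.*

*(iii) Computing the optimal value of $(\mathrm Q^+)$ requires $2^{\Omega(|U|^{1/5})}$ evaluations for a consecutive representation in which no representing set contains another, on a lattice with at most $|U|$ irreducibles.*

*Proof.* For (i), take $L_k$ with $\chi(Y)=Y$, $p=-f$ and $\mathbf c=\mathbf 1$, where $f$ is $f_0$ or $f_A$. Since $p(\emptyset)=0$, the program is feasible. Its value is $0$ exactly when $f\ge0$. Apply Theorems 5.1 and 5.2.

For (ii), reverse the order of $L_k$ and take $\chi(Y)=\overline Y$ and $r=f+k$. We check that $f_A\ge-k$. By (4), we may assume $\rho(Y)\ge R$, so that $g_A(Y)\ge11k$. If $|\overline Y|\ge8k$, then $h_A(Y)\ge8k$. Otherwise $|Y\cap A|\ge32k$, and so $g_A(Y)=R$. In both cases $r(Y)\ge0$.

Now fix $u\in U$ and maximize $x_u$. For $f_0$ the value is $k$. For $f_A$ with $u\in A$, the constraint for $Y=\overline A$ makes the value $0$. Conditioning on $u\in A$ multiplies the probabilities in the proof of Theorem 5.1 by at most $3$.

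For (iii), use the lattice of Theorem 5.3, and represent $Y$ by the disjoint union of $Y$ and $\{i\mid B_i\not\subseteq Y\}$. The new ground set has $2n$ elements. Each indicator function is monotone and submodular. If $\chi(Y)\subseteq\chi(Y')$, then $Y\subseteq Y'$ and $N(Y')\subseteq N(Y)$, so $Y=Y'$. Conclude as in (i). $\diamond$

These bounds count evaluations of the right-hand side. They do not apply to algorithms that are supplied with a stronger oracle, such as a separation routine.

It remains open whether the quasi-polynomial bound of Corollary 4.1 can be made polynomial. In our algorithm, both the degree of the weights and the depth of the recursion are logarithmic, and we do not know how to make either of them constant.
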